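# Adaptive Design of Clinical Trials without the Diffusion Approximation: An Index Policy That Loses a Bounded Number of Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial designer with discount factor $\delta$ tests two simple hypotheses. In each period the designer either stops or runs one of several costly experiments. This problem is usually replaced by a diffusion model. We treat the discrete-time problem itself, assuming that stopping has nonnegative value and that the log-likelihood ratios have all exponential moments. Each experiment is summarized by its cost and two exponents. These define an ordinary differential equation whose solution bounds the optimal value from above, with no error term, and yields an index policy. Under a tail condition that covers bounded and Gaussian log-likelihood ratios, the policy earns at least $1-B(1-\delta)$ times the optimal value, less the cost of $B$ periods of the most expensive experiment. The constant $B$ depends only on the signal distributions, and not on the prior, payoffs, costs or discount factor. The guarantee is informative when $1-\delta<1/B$. For Gaussian experiments the index policy is the known diffusion policy. For other experiments the diffusion policy can lose almost all of the value, arbitrarily close to the diffusion limit.

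*Key words:* clinical trial, adaptive design, sequential hypothesis testing, discounting, index policy.

## 1. Introduction

An adaptive trial decides, as evidence arrives, how much more evidence to buy and of what kind. Time and money both matter, since a more informative experiment costs more but brings the decision forward.

Wang and Zenios (hereafter WZ) formulate this trade-off as a discounted sequential test with a menu of experiments. They pass to a limit in which the experiments become uninformative and solve the resulting diffusion control problem. In that limit an experiment is described by its cost and one *information quality*, its symmetric Kullback–Leibler (KL) divergence. The optimal policy uses only experiments on an efficient frontier, and uses the more informative ones at the more extreme beliefs.

What this policy loses in the original problem is left open. WZ give no bound on the loss. They report cases in which the approximation performs poorly, and they point to the exact problem as a source of further gains. This paper solves the exact problem up to the cost of a bounded number of periods, uniformly over all economic parameters.

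**Our Contributions.** Throughout there are two simple hypotheses, stopping has nonnegative value, and the log-likelihood ratios have all exponential moments.

First, we replace information quality by two exponents that depend on the discount factor. They give a differential equation whose solution is an exact upper bound on the value of every policy (Theorem 1).

Second, under a tail condition, the index policy read from this equation falls short of the bound by at most the interest and the experimental cost of $B$ periods (Theorem 2). This is our main result. One constant serves for all priors, payoffs, costs and discount factors, and no limit is taken.

Third, we identify cases in which the structure found by WZ survives (Theorem 3). For Gaussian experiments the index policy is their policy, which thereby acquires a guarantee. In general, however, their frontier can discard the experiment that carries nearly all of the value (Theorem 4).

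**The Organization of the Paper.** §2 reviews the literature and §3 states the model. §4 gives the upper bound and §5 the policy and its guarantee. §6 examines the diffusion policy and §7 concludes. The proofs are in the Electronic Companion.

## 2. Literature Review

**Sequential Design of Experiments.** Chernoff (1959) and Kiefer and Sacks (1963) find first-order optimal designs as the sampling cost vanishes. Keener (1984) and Lalley and Lorden (1986) give second-order refinements, which in that limit are finer than a bound of our kind. Naghshvar and Javidi (2013) give non-asymptotic bounds. These papers do not discount. Calculating with exponential martingales while neglecting overshoot is the method of Wald (1947), and Whittle (1965) develops approximations of this kind for undiscounted design.

**Discounted Learning in Continuous Time.** Moscarini and Smith (2001) show that the optimal intensity of Brownian experimentation increases with the value. Harrison and Sunar (2015) introduce the efficient frontier for a finite menu, and WZ extend it to two-sided rewards. Araman and Caldentey (2022) obtain a diffusion model as a limit of weak experiments. Krylov (1999) bounds the loss from piecewise constant controls in general diffusions, with constants that depend on the payoffs. We know of no earlier guarantee for the discounted discrete-time design problem that is uniform in the payoffs.

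**Papers That Lie on the Interface.** Mu et al. (2021) rank experiments in large fixed samples by Rényi divergences. Li and Liu (2026) rank them by directed KL divergences when sampling is sequential and cheap. Clerico et al. (2026) meet a Rényi equation like (2) below when choosing bets for a one-sided test with a decaying reward. Our description of supersolutions by concavity follows Dayanik and Karatzas (2003).

## 3. Problem Formulation

The state is $\theta\in\{0,1\}$, and $P_\theta$, $E_\theta$ denote probability and expectation in state $\theta$. Experiment $j\in\{1,\dots,N\}$ takes one period and costs $c_j\ge0$. Its two signal distributions are distinct and mutually absolutely continuous, and signals are independent given $\theta$. Let $X_j$ be the log-likelihood ratio (LLR) of state 1 against state 0. We assume $E_0e^{tX_j}<\infty$ for every real $t$.

The prior log-odds are $x$, and the posterior log-odds after $t$ periods are $x_t$. On stopping, the designer takes one of finitely many decisions $d$ and receives $H_\theta(d)$. Put

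$$G(x)=\max_d\{H_0(d)+H_1(d)e^x\}.$$

We assume $G\ge0$. This holds if the project can be abandoned without penalty, as in the calibration of WZ.

Let $\delta\in(0,1)$ be the discount factor. A policy chooses experiments $j_0,j_1,\dots$ and a stopping time $T\le\infty$. By a change of measure, its expected economic benefit is $J(x)/(1+e^x)$, where

$$J(x)=E_0\Big[\delta^TG(x_T)-\sum_{t<T}\delta^tc_{j_t}(1+e^{x_t})\Big]. \tag{1}$$

The first term is zero when $T=\infty$. Let $V(x)$ be the supremum of $J(x)$ over all policies. We keep the scale factor $1+e^x$ throughout, and write

$$\bar c=\max_jc_j,\qquad \gamma_j=\frac{c_j}{1-\delta},\qquad \bar\gamma=\frac{\bar c}{1-\delta},$$

$$\mathcal T_jf(x)=-c_j(1+e^x)+\delta E_0f(x+X_j).$$

## 4. The Corrected Control Problem

**High-level Intuition.** The diffusion approximation matches moments of the LLR. We instead match the exponential functions that are exact discounted martingales. There are two for each experiment, so they determine a second-order differential equation. Any supersolution of that equation is also a supersolution for the discrete experiment, however large its jumps.

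**Formal Presentation.** Define $r_j,s_j>0$ by

$$\delta E_1e^{r_jX_j}=1,\qquad \delta E_0e^{-s_jX_j}=1. \tag{2}$$

The roots exist and are unique by convexity. The first equation says that $r_j$ times the Rényi divergence of order $1+r_j$ equals $\log(1/\delta)$. The second says the same with the hypotheses exchanged. Smaller exponents mean a better experiment.

Let $\mathcal H_j$ be the set of functions

$$\varphi(x)=Ae^{(1+r_j)x}+A'e^{-s_jx}-\gamma_j(1+e^x),\qquad A,A'\in\mathbb R.$$

Since $E_0e^{X_j}=1$, (2) gives $\mathcal T_j\varphi=\varphi$ for all $\varphi\in\mathcal H_j$. Put $a_j=s_j(1+r_j)$ and $b_j=r_j(1+s_j)$, and define

$$\mathcal Af=f''-f',\qquad F_j[f]=a_j(f-f'+\gamma_j)+b_j(f'+\gamma_je^x). \tag{3}$$

Then $\mathcal H_j$ is exactly the solution set of $\mathcal A\varphi=F_j[\varphi]$.

DEFINITION 1. A function $f$ is *$j$-concave* if $e^{s_jx}\big(f(x)+\gamma_j(1+e^x)\big)$ is a concave function of $\xi=e^{(1+r_j+s_j)x}$.

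For twice differentiable $f$, this means $\mathcal Af\le F_j[f]$.

THEOREM 1. *There is a least function $W\ge G$ that is $j$-concave for every $j$. It is continuously differentiable. On $\{W>G\}$ it is twice continuously differentiable and solves*

$$W''-W'=\min_jF_j[W]. \tag{4}$$

*Moreover, $V\le W$ everywhere.*

Thus $W$ solves a one-dimensional free boundary problem with smooth fit, of the same kind as in WZ.

## 5. The Index Policy

DEFINITION 2. The *index policy* stops at once if $W(x)=G(x)$. Otherwise, let $(l,u)$ be the component of $\{W>G\}$ containing $x$, which may be unbounded. While $x_t\in(l,u)$, the policy runs the experiment $j(x_t)$ that minimizes $F_j[W](x_t)$, with ties going to the smallest label. It stops on leaving $(l,u)$. Its value is denoted by $J^*(x)$.

To interpret the index, write $W=U_0+e^xU_1$ with $U_0=W-W'$ and $U_1=e^{-x}W'$. These are shadow values of the trial under the two hypotheses, and

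$$F_j[W]=a_j(U_0+\gamma_j)+e^xb_j(U_1+\gamma_j).$$

Under each hypothesis, the value at stake and the capitalized cost are weighted by a measure of how slow the experiment is.

### 5.1. The Guarantee

An *overshoot* is a random variable $Y$ with the $P_0$-law of $|X_j|-y$, conditional on $X_j\ge y$ or conditional on $X_j\le-y$. Here $j$ and $y>0$ are arbitrary, provided that the conditioning event has positive probability. Our tail condition is that, for some $\sigma>0$ and $\Gamma<\infty$,

$$Ee^{(1+2/\sigma)Y}\le\Gamma\quad\text{for every overshoot }Y. \tag{5}$$

It holds in the two standard cases.

- If $|X_j|\le\Delta$ for all $j$, take $\sigma=\Delta$ and $\Gamma=e^{2+\Delta}$.
- If the $X_j$ are Gaussian with variances $\eta_j$, take $\sigma^2=\max_j\eta_j$ and $\Gamma=2e^{(\sigma+2)^2}$. Indeed, every overshoot is stochastically smaller than $\sigma^2/2+\sigma|Z|$, with $Z$ standard normal.

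We measure the weakest experiment by one-sided KL divergences:

$$I=\min_j\min\Big\{E_1[X_j-1+e^{-X_j};X_j>0],\ \ E_0[-X_j-1+e^{X_j};X_j<0]\Big\}>0.$$

THEOREM 2. *Assume (5), and put $B=10\,\Gamma^5(\sigma^2/I)^2$. For every prior, every set of payoffs with $G\ge0$, all costs $c_j\ge0$ and every $\delta\in(0,1)$,*

$$W(x)\ \ge\ V(x)\ \ge\ J^*(x)\ \ge\ \big(1-B(1-\delta)\big)W(x)-B\bar c\,(1+e^x). \tag{6}$$

In money, the loss is at most $B$ periods of interest on the value plus $B$ periods of experimental cost. It does not grow with the length of the trial or with the size of the penalties. The interest term is relative to the value, so it stays meaningful when discounting makes the value a tiny fraction of the rewards.

The constant also survives the diffusion scaling. Suppose that the LLRs are bounded by $O(K^{-1/2})$, or are Gaussian with variances $O(1/K)$, and that $KI$ stays bounded away from zero. Then $B$ is bounded in $K$. If $1-\delta$ and $\bar c$ are $O(1/K)$, both loss terms are $O(1/K)$, uniformly in the prior and payoffs.

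The expression for $B$ is crude. Theorem 2 follows from a sharper bound that uses the actual exponents. Put

$$\rho=\max_j\max(r_j,s_j),\qquad \tau=1+\rho,\qquad \omega=\rho(1+\rho),\qquad \bar W=W+\bar\gamma(1+e^x).$$

PROPOSITION 1. *Let $M=\sup Ee^{\tau Y}$ and $S=\frac12\sup E[Y^2e^{\tau Y}]$, with suprema over all overshoots. If both are finite and $\varepsilon=MS\omega$, then*

$$J^*(x)\ge W(x)-(1+2M^2)\,\varepsilon\,\bar W(x)-\frac{\varepsilon^2\bar\gamma}{1-\delta}(1+e^x). \tag{7}$$

For example, take one experiment with LLR $\pm\Delta$, and let $\Delta\to0$ and $\delta\to1$. Then $M\to1$ and $\varepsilon\sim1-\delta$. The loss in (7) is asymptotically three periods of interest and four periods of cost.

### 5.2. The Ordering of Controls

Let $\lambda=\log(1/\delta)$ and $\pi=e^x/(1+e^x)$, and write $W=(1+e^x)w(\pi)$.

THEOREM 3.

*i) If $j\ne k$, $r_j\le r_k$, $s_j\le s_k$ and $c_j\le c_k$, then deleting experiment $k$ leaves $W$ unchanged.*

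*ii) Suppose that $r_j=s_j$ for all $j$. Put $\tilde\eta_j=2\lambda/(r_j(1+r_j))$ and $\tilde c_j=\lambda c_j/(1-\delta)$. Then (4) is*

$$\max_j\Big\{\tfrac12\tilde\eta_j\pi^2(1-\pi)^2w''(\pi)-\tilde c_j-\lambda w(\pi)\Big\}=0. \tag{8}$$

*As the belief increases across $(l,u)$, the quality $\tilde\eta_j$ of the chosen experiment is first nonincreasing and then nondecreasing.*

*iii) If $N=2$ and $c_1>c_2$, then, whatever the exponents, the index policy uses the cheaper experiment on a single, possibly empty, subinterval of $(l,u)$.*

Part ii) applies to all *symmetric* experiments, meaning that $X_j$ under $P_1$ has the law of $-X_j$ under $P_0$. Equation (8) is the equation of WZ. For such experiments, their unimodal policy therefore becomes a policy satisfying (6), once information quality is replaced by $\tilde\eta_j$ and costs by the equivalent flows $\tilde c_j$.

## 6. Validity of the Diffusion Approximation

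For a Gaussian LLR with variance $\eta_j$, (2) gives $r_j=s_j$ and $r_j(1+r_j)=2\lambda/\eta_j$. Hence $\tilde\eta_j=\eta_j$, which is the information quality of WZ. So for Gaussian experiments their policy, computed with flow costs $\tilde c_j$, satisfies (6).

For other experiments the correction can decide almost everything. The next result shows that the exponents control the order of magnitude of the value at every discount factor.

PROPOSITION 2. *Suppose that $|X_j|\le\Delta$ for all $j$. Put $r=\min_jr_j$ and $s=\min_js_j$, and define*

$$A_+=\sup_{z\ge x}G(z)e^{-(1+r)(z-x)},\qquad A_-=\sup_{z\le x}G(z)e^{s(z-x)}.$$

*Then, for every $\delta\in(0,1)$,*

$$\max\{e^{-(1+r)\Delta}A_+,\ e^{-s\Delta}A_-\}-\bar\gamma(1+e^x)\le V(x)\le W(x)\le A_++A_-.$$

THEOREM 4. *Fix $\lambda>0$ and $\epsilon\in(0,1)$. For every sufficiently large $K$ there is an instance with $\delta=e^{-\lambda/K}$, prior $1/2$, $V(0)>0$, and two symmetric experiments with LLRs bounded by $2/\sqrt K$, such that:*

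*i) experiment 2 costs more than experiment 1 and has a smaller symmetric KL divergence, so the diffusion policy never uses it;*

*ii) every policy that uses only experiment 1 has value at most $\epsilon V(0)$;*

*iii) the index policy has value at least $(1-\epsilon)V(0)$.*

The payoffs in Theorem 4 grow with $K$. The theorem says that the diffusion approximation is not uniform in the stakes, whereas (6) is. When approval needs strong evidence and delay is costly, value comes from runs of unusually favorable results. Their likelihood is governed by $r_j$, which the KL divergences do not determine.

## 7. Discussion

Up to a bounded number of periods, the discounted design problem depends on an experiment only through the three numbers $(r_j,s_j,c_j)$, and it is solved by one differential equation.

The result has limits. It concerns two simple hypotheses and requires $G\ge0$. The lower bound in (6) is uninformative when $B(1-\delta)\ge1$. It also does not help with trials that last only one or two periods, such as the calibration in WZ, although the upper bound remains valid there. Finally, for three or more asymmetric experiments, we have not bounded the number of beliefs at which the index policy switches.

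## References

Araman VF, Caldentey RA (2022) Diffusion approximations for a class of sequential experimentation problems. *Management Science* 68.

Chernoff H (1959) Sequential design of experiments. *Annals of Mathematical Statistics* 30.

Clerico E, Wegel T, Azangulov I, Rebeschini P (2026) Time-sensitive anytime-valid testing. arXiv:2605.06521.

Dayanik S, Karatzas I (2003) On the optimal stopping problem for one-dimensional diffusions. *Stochastic Processes and their Applications* 107.

Harrison JM, Sunar N (2015) Investment timing with incomplete information and multiple means of learning. *Operations Research* 63.

Keener R (1984) Second order efficiency in the sequential design of experiments. *Annals of Statistics* 12.

Kiefer J, Sacks J (1963) Asymptotically optimum sequential inference and design. *Annals of Mathematical Statistics* 34.

Krylov NV (1999) Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability* 4.

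Lalley SP, Lorden G (1986) A control problem arising in the sequential design of experiments. *Annals of Probability* 14.

Li Z, Liu T (2026) Ranking experiments under sequential sampling. arXiv:2608.19897.

Moscarini G, Smith L (2001) The optimal level of experimentation. *Econometrica* 69.

Mu X, Pomatto L, Strack P, Tamuz O (2021) From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89.

Naghshvar M, Javidi T (2013) Active sequential hypothesis testing. *Annals of Statistics* 41.

Wald A (1947) *Sequential Analysis* (Wiley).

Wang Z, Zenios S. Adaptive design of clinical trials: A sequential learning approach. Manuscript.

Whittle P (1965) Some general results in sequential design. *Journal of the Royal Statistical Society, Series B* 27.

# Electronic Companion

We use the operators

$$\mathcal D_jf=a_j(f-f')+b_jf',\qquad \mathcal L_jf=\mathcal Af-\mathcal D_jf=f''-(1+r_j-s_j)f'-a_jf.$$

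They satisfy $\mathcal L_j1=-a_j$, $\mathcal L_je^x=-b_je^x$ and $F_j[f]=\mathcal D_jf+\gamma_j(a_j+b_je^x)$. We also use the following fact.

**(C)** If $-s_j\le t\le1+r_j$, then $e^{s_jx}e^{tx}$ is a concave function of $\xi=e^{(1+r_j+s_j)x}$.

It holds because this function is a power of $\xi$ with exponent in $[0,1]$.

## Appendix EC.1. Proof of Theorem 1

**Step I: Existence and supporting functions.** By (C), a large multiple of $1+e^x$ is a majorant of $G$ that is $j$-concave for all $j$. An infimum of nonnegative concave functions is concave. So the infimum $W$ of all such majorants is itself one. It is locally Lipschitz, and $0\le W\le C(1+e^x)$ for some $C$.

Every supporting line of a nonnegative concave function on $(0,\infty)$ has nonnegative slope and intercept. Hence, for every $j$ and $y$, there are $\alpha,\beta\ge0$ such that

$$\varphi_{j,y}(z)=\alpha e^{(1+r_j)(z-y)}+\beta e^{-s_j(z-y)}-\gamma_j(1+e^z) \tag{9}$$

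satisfies $\varphi_{j,y}\ge W$, with equality at $y$.

**Step II: The upper bound.** We have

$$\mathcal T_jW(y)\le\mathcal T_j\varphi_{j,y}(y)=\varphi_{j,y}(y)=W(y). \tag{10}$$

So under any policy, $\delta^tW(x_t)-\sum_{n<t}\delta^nc_{j_n}(1+e^{x_n})$ is a $P_0$-supermartingale. Stop it at $T\wedge n$, use $W\ge G\ge0$, and let $n\to\infty$. This gives $J\le W$.

**Step III: Regularity.** Suppose that $W(x)>G(x)$. The equation $f''=f'+\min_jF_j[f]$ has a right side that is Lipschitz in $(f,f')$. On a short enough interval around $x$, the contraction principle gives a $C^2$ solution $f$ that agrees with $W$ at the endpoints. Its slope stays bounded as the interval shrinks, so we may assume $f>G$ there.

We claim that $f\le W$. Otherwise $f-W$ has a positive interior maximum at some $y$. Let $j$ minimize $F_j[f](y)$. Then $f-\varphi_{j,y}$ also has a positive maximum at $y$, and $\mathcal L_j(f-\varphi_{j,y})(y)=0$. It follows that

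$$(f-\varphi_{j,y})''(y)=a_j(f-\varphi_{j,y})(y)>0,$$

which is impossible at a maximum.

Now replace $W$ by $f$ on the interval. The result is $j$-concave for each $j$: it is so inside the interval, and any kinks at the endpoints are concave because $f\le W$. By minimality, $W=f$ on the interval. This proves (4).

If $W(y)=G(y)$, let $g_y(z)=H_0(d)+H_1(d)e^z$ for a decision $d$ that is optimal at $y$. Then $g_y\le W\le\varphi_{j,y}$, with equality at $y$. So $W$ is differentiable at $y$, and $W'(y)=g_y'(y)$. A differentiable concave function is continuously differentiable, so $W\in C^1$. □

**Consequences.** From now on write $F_j=F_j[W]$. Since $\varphi_{j,y}$ is tangent to $W$ at $y$,

$$F_j(y)=\mathcal A\varphi_{j,y}(y)=r_j(1+r_j)\alpha+s_j(1+s_j)\beta.$$

Also $\alpha+\beta=W(y)+\gamma_j(1+e^y)$. Together with (9) and (10), this gives

$$0\le F_j\le\omega\bar W,\qquad 0\le\mathcal A\varphi_{j,y}(z)\le F_j(y)e^{\tau|z-y|}, \tag{11}$$

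$$|\bar W'|\le\tau\bar W,\qquad \delta E_0\bar W(x+X_j)\le\bar W(x). \tag{12}$$

## Appendix EC.2. Proof of Proposition 1

There is nothing to prove if $W(x)=G(x)$, so fix a component $(l,u)$ of $\{W>G\}$. Terms referring to an infinite endpoint are to be omitted. Put $\Theta=MS$, so that $\varepsilon=\Theta\omega$, and note that $M\ge1$. Define

$$f=W-\Theta\mathcal AW\ \text{ on }(l,u),\qquad f=G+2M^2\varepsilon\bar W\ \text{ elsewhere}.$$

We show that $f$ is nearly a subsolution for the index policy. The idea is that the correction $\Theta\mathcal AW$ pays for every jump across a switching belief, so that switches need not be counted.

### Step I: A differential identity

By (4), $W''$ is locally Lipschitz on $(l,u)$, up to its finite endpoints. The same is therefore true of each $F_k'$. We have

$$\mathcal L_iW=\gamma_i(a_i+b_ie^z)-(F_i-\mathcal AW).$$

Let $E_i=\{z\in(l,u):j(z)=i\}$. The Lipschitz function $F_i-\mathcal AW$ vanishes on $E_i$, so its derivative vanishes almost everywhere on $E_i$. Apply $\mathcal D_k$ to the last display and use that it commutes with $\mathcal L_i$. This gives, for every $k$,

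$$\mathcal L_iF_k=(\gamma_i-\gamma_k)(a_ia_k+b_ib_ke^z)\qquad\text{a.e. on }E_i. \tag{13}$$

### Step II: The index gap is nearly monotone

Fix $x\in(l,u)$ and $j=j(x)$. Define the gap

$$m=F_j-\mathcal AW=\max_k(F_j-F_k).$$

Then $0\le m\le F_j$ and $m(x)=0$. Put $\Lambda=\bar\gamma\omega^2(1+e^x)$. We claim that

$$\operatorname{sign}(y-x)\,m'(y)\ge-\Lambda|y-x|e^{\tau|y-x|}\qquad\text{for a.e. }y\in(l,u). \tag{14}$$

The function $m$ is a maximum of finitely many functions with locally Lipschitz derivatives. So $m''$ is a measure with nonnegative singular part. On $E_i$ we have $m=F_j-F_i$. Almost everywhere on $E_i$, these two functions have the same first derivative and the same absolutely continuous second derivative.

Let $v(z)=1+r_{j(z)}-s_{j(z)}$, so that $|v|\le\tau$. Use (13), $m\ge0$ and $a_i,b_i\le\omega$ to obtain, in the sense of measures,

$$m''-vm'\ge-\bar\gamma\omega^2(1+e^z).$$

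Since $x$ minimizes $m$, we have $m'(x+)\ge0$. An integrating factor now gives, for a.e. $y>x$,

$$m'(y)\ge-\bar\gamma\omega^2\int_x^y(1+e^z)e^{\tau(y-z)}dz\ge-\Lambda(y-x)e^{\tau(y-x)}.$$

For $y<x$, argue in the same way from $m'(x-)\le0$. This proves (14).

### Step III: An integral representation

Write $r=r_j$, $s=s_j$ and $\varphi=\varphi_{j,x}$. Define

$$\psi(t)=\int_0^t\frac{e^{(1+r)y}-e^{-sy}}{1+r+s}\,dy,\qquad Q=\Theta\mathcal A\psi-\psi.$$

Both $\psi''(t)$ and

$$\mathcal A\psi(t)=\frac{re^{(1+r)t}+(1+s)e^{-st}}{1+r+s}$$

are convex combinations of $e^{(1+r)t}$ and $e^{-st}$. Hence

$$0\le\psi(t)\le\tfrac12t^2e^{\tau|t|},\qquad e^{-\tau|t|}\le\mathcal A\psi(t)\le e^{\tau|t|}. \tag{15}$$

On $(l,u)$, the function $D=\varphi-W$ solves $\mathcal L_jD=m$, with $D(x)=D'(x)=0$. Variation of constants and an integration by parts give

$$D(z)=\int_x^z\psi'(z-y)m(y)\,dy=\int_x^z\psi(z-y)m'(y)\,dy.$$

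Put $\tilde\varphi=\varphi-\Theta\mathcal A\varphi$. Since $\psi(0)=\psi'(0)=0$, we can apply $\mathcal A$ under the last integral. Therefore

$$\tilde\varphi(z)-f(z)=-\int_x^zQ(z-y)m'(y)\,dy,\qquad z\in(l,u). \tag{16}$$

Now let $z\notin(l,u)$, and let $z^*$ be the nearer endpoint. Put $Y=|z-z^*|$ and $\varphi^*=\varphi_{j,z^*}$. The difference $\varphi-\varphi^*$ is annihilated by $\mathcal L_j$, and it has the same value and slope as $D$ at $z^*$. So

$$\varphi(z)-\varphi^*(z)=\int_x^{z^*}\psi(z-y)m'(y)\,dy-\psi(z-z^*)m(z^*).$$

Apply $1-\Theta\mathcal A$ and use $\mathcal A\varphi^*\ge0$ to get

$$\tilde\varphi(z)\le-\int_x^{z^*}Q(z-y)m'(y)\,dy+Q(z-z^*)m(z^*)+\varphi^*(z).$$

By (15), the middle term is at most $\Theta e^{\tau Y}F_j(z^*)$. For the last term, recall that the payoff $g_{z^*}\le G$ is tangent to $\varphi^*$ at $z^*$, and that $\mathcal Ag_{z^*}=0$. By (11),

$$\varphi^*(z)-G(z)\le\varphi^*(z)-g_{z^*}(z)=\int_{z^*}^z(e^{z-y}-1)\mathcal A\varphi^*(y)\,dy\le\tfrac12Y^2e^{\tau Y}F_j(z^*).$$

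We conclude that, for $z\notin(l,u)$,

$$\tilde\varphi(z)-f(z)\le-\int_x^{z^*}Q(z-y)m'(y)\,dy+R(z), \tag{17}$$

where

$$R(z)=\big(\Theta+\tfrac12Y^2\big)e^{\tau Y}\omega\bar W(z^*)-2M^2\varepsilon\bar W(z).$$

### Step IV: The one-period inequality

Set $z=x+X_j$ and take expectations under $P_0$ in (16) and (17).

*The boundary term.* Conditional on an exit through a given endpoint, $Y$ is an overshoot. The first term of $R$ then has conditional mean at most

$$(\Theta M+S)\,\omega\bar W(z^*)\le2M\varepsilon\bar W(z^*).$$

By (12) and Jensen's inequality, the conditional mean of $\bar W(z)$ is at least $\bar W(z^*)Ee^{-\tau Y}\ge\bar W(z^*)/M$. So $R$ makes a nonpositive contribution.

*The integral term.* By Fubini's theorem, positive jumps contribute

$$-\int_x^uq(y-x)m'(y)\,dy,\qquad q(t)=E_0[Q(X_j-t);X_j\ge t].$$

The interchange is valid because $Q$ and the total variation of $m$ grow at most exponentially, by (11), (14) and (15), and $X_j$ has all exponential moments.

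For any overshoot $Y$, (15) and Jensen's inequality give $EQ(\pm Y)\ge\Theta/M-S=0$. Thus, for $t>0$,

$$0\le q(t)\le\Theta E_0[e^{\tau(X_j-t)};X_j\ge t].$$

By (14), the contribution of positive jumps is at most

$$\Lambda\int_0^\infty te^{\tau t}q(t)\,dt\le\Theta\Lambda E_0\big[\tfrac12X_j^2e^{\tau X_j};X_j>0\big]\le\Theta\Lambda S\,P_0(X_j>0).$$

The last inequality follows by letting $y\downarrow0$ in the definition of an overshoot. Negative jumps are treated identically, with $-m'$ in place of $m'$. Since $S\le\Theta$, we obtain

$$E_0\tilde\varphi(x+X_j)\le E_0f(x+X_j)+\Theta^2\Lambda.$$

Now $\tilde\varphi\in\mathcal H_j$, so $\mathcal T_j\tilde\varphi=\tilde\varphi$. Also $\tilde\varphi(x)=f(x)$, because $\mathcal A\varphi(x)=F_j(x)=\mathcal AW(x)$. Hence

$$f(x)\le\mathcal T_{j(x)}f(x)+\varepsilon^2\bar\gamma(1+e^x),\qquad x\in(l,u). \tag{18}$$

### Step V: Summation

Iterate (18) along the index policy up to time $T\wedge n$. The process $1+e^{x_t}$ is a $P_0$-martingale and $|f(z)|\le C(1+e^z)$, so we may let $n\to\infty$. This gives

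$$f(x)\le J^*(x)+2M^2\varepsilon E_0[\delta^T\bar W(x_T)]+\frac{\varepsilon^2\bar\gamma}{1-\delta}(1+e^x).$$

By (12), $E_0[\delta^T\bar W(x_T)]\le\bar W(x)$. By (11), $f(x)\ge W(x)-\varepsilon\bar W(x)$. These three inequalities prove (7). □

## Appendix EC.3. Proof of Theorem 2

Only the last inequality in (6) remains. If $B(1-\delta)\ge1$, it follows from

$$J^*(x)\ge-\bar\gamma(1+e^x)\ge-B\bar c(1+e^x).$$

So assume that $B(1-\delta)<1$.

We first bound the exponents. With $L=e^{X_j}$ and $r=r_j$, (2) gives

$$\delta^{-1}-1=E_0\big[L^{1+r}-1-(1+r)(L-1)\big].$$

The integrand is nonnegative. For $L>1$ it equals

$$r(1+r)\int_1^L(L-y)y^{r-1}dy\ \ge\ r(1+r)(L\log L-L+1).$$

Thus $r_j(1+r_j)I\le\delta^{-1}-1$. Exchanging the hypotheses gives the same bound for $s_j$. Hence

$$\omega\le\frac{1-\delta}{\delta I}. \tag{19}$$

Put $\chi=2\Gamma^2\sigma^2/I$, so that $B=\frac52\Gamma\chi^2$. Since $t^2/2\le\sigma^2e^{t/\sigma}$ for $t\ge0$, (5) gives

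$$I\le E_0\big[\tfrac12X_j^2e^{X_j};X_j>0\big]\le\sigma^2\Gamma.$$

Therefore $B\ge\chi\ge2\Gamma\ge2$. It follows that $\delta\ge1/2$ and $1-\delta\le I/(2\sigma^2)$.

Now (19) gives $\omega\le2(1-\delta)/I\le\sigma^{-2}$, so $\rho\le1/\sigma$. By (5), $M\le\Gamma$ and $S\le\sigma^2\Gamma$. Consequently $\varepsilon\le\chi(1-\delta)$, and Proposition 1 yields

$$W(x)-J^*(x)\le3\Gamma^2\chi(1-\delta)W(x)+(3\Gamma^2\chi+\chi^2)\,\bar c(1+e^x).$$

Finally, $\chi\ge2\Gamma$ implies $3\Gamma^2\chi+\chi^2\le\frac52\Gamma\chi^2=B$. □

## Appendix EC.4. Proof of Theorem 3

*i)* A nonnegative $j$-concave function is an infimum of functions of the form (9). Adding $\gamma_k(1+e^z)$ to such a function gives a nonnegative combination of exponentials with exponents $-s_j$, $0$, $1$ and $1+r_j$. All four lie in $[-s_k,1+r_k]$. By (C), the original function is $k$-concave. So the constraint imposed by experiment $k$ is redundant.

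*ii)* Here $a_j=b_j$, so $F_j=(1+e^x)a_j(w+\gamma_j)$. Also $\mathcal AW=(1+e^x)\pi^2(1-\pi)^2w''$. Substitution into (4) gives (8).

By (11), $w$ is convex on the continuation interval, so it is first nonincreasing and then nondecreasing. The chosen experiment depends only on $w$. Suppose that $j$ is chosen at value $w_1$ and $k$ at value $w_2>w_1$. Adding the two optimality inequalities gives $(a_k-a_j)(w_2-w_1)\le0$. Thus $\tilde\eta_k\ge\tilde\eta_j$, which proves the claim.

*iii)* Put $Z=F_1-F_2$. Experiment 2 is used exactly on $\{Z>0\}$. By (13), for both $i=1$ and $i=2$,

$$\mathcal L_iZ=-(\gamma_1-\gamma_2)(a_1a_2+b_1b_2e^z)<0\qquad\text{a.e. on }E_i.$$

If $\{Z>0\}$ were not an interval, $Z$ would have a local minimum at some $y$ with $Z(y)\le0$ and $Z'(y)=0$. By continuity of $Z$ and $Z'$, the display would force $Z''<0$ almost everywhere near $y$. This contradicts minimality. □

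## Appendix EC.5. Proof of Proposition 2 and Theorem 4

*Proof of Proposition 2.* The function $z\mapsto A_+e^{(1+r)(z-x)}+A_-e^{-s(z-x)}$ majorizes $G$. By (C), it is $j$-concave for every $j$. Hence $W(x)\le A_++A_-$.

For the lower bound, fix $z\ge x$. If $G(z)\le G(x)$, stopping at once earns at least $G(z)$. Otherwise $G$ is nondecreasing on $[z,\infty)$, since it is convex as a function of the odds. In that case, run an experiment with $r_j=r$ until the first time $T$ at which $x_T\ge z$.

The stopped martingale $\delta^te^{(1+r)x_t}$ is bounded, it tends to zero on $\{T=\infty\}$, and $x_T\le z+\Delta$. So

$$E_0\delta^T\ge e^{-(1+r)(z+\Delta-x)}.$$

The expected cost is at most $\bar\gamma(1+e^x)$. Taking the supremum over $z$ gives the bound involving $A_+$. The bound involving $A_-$ follows in the same way from the martingale $\delta^te^{-sx_t}$. □

*Proof of Theorem 4.* Consider the symmetric experiment whose LLR is $\pm L$ with total probability $q$, and is zero otherwise. Its symmetric KL divergence is $\eta=2qL\tanh(L/2)$. For every $r>0$,

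$$\frac{E_1e^{rX}-1}{\eta}=\frac{\sinh((1+r)L/2)}{\sinh(L/2)}\cdot\frac{\sinh(rL/2)}{L}.$$

Both factors are strictly increasing in $L$. So, of two such experiments with the same $\eta$, the one with larger $L$ has the smaller exponent in (2).

Put $L=K^{-1/2}$. Let experiment 1 have parameters $(L,1)$, and let experiment 2 have parameters $(2L,q)$. Their divergences agree at

$$q_0=\frac{\tanh(L/2)}{2\tanh L}\in[1/4,1/2].$$

By continuity, we can choose $q\in[1/8,q_0)$ such that $r_2<r_1$. Then $\eta_2<\eta_1$. Take $c_1=1/K$ and $c_2=2/K$. The diffusion policy minimizes $(\lambda w+c_j)/\eta_j$, where $w\ge0$ is the diffusion value, so it never uses experiment 2. This is i).

With $\sigma=2L$, both $\Gamma$ and $\sigma^2/I$ are bounded in $K$, and hence so is $B$. Thus $B(1-\delta)\le\epsilon/2$ for all large $K$. Fix such a $K$.

Let the decisions be abandonment, with zero payoff, and approval, with $H_1=R$ and $H_0=-\kappa R$, where $R>0$ and $\kappa\ge1$. At $x=0$, for a menu with least exponent $r$, we have

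$$A_-=0,\qquad A_+=R\,C(r)\kappa^{-r},\qquad C(r)=\frac{r^r}{(1+r)^{1+r}}.$$

By Proposition 2, every policy that uses only experiment 1 earns at most $RC(r_1)\kappa^{-r_1}$. With both experiments,

$$V(0)\ge e^{-2(1+r_2)L}RC(r_2)\kappa^{-r_2}-2\bar\gamma.$$

Since $r_2<r_1$, choosing first $\kappa$ and then $R$ large gives ii). We may also choose $R$ so large that $2B\bar c\le\epsilon V(0)/2$. Theorem 2 then gives iii). □
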